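# FedDIP at the Dense Rate: Tight Convergence of Federated Learning with Dynamic Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning (FL) of large networks often uses pruning to keep the shared model small. The convergence bound for the FedDIP method of Long et al. pays for the pruning error in every round and does not decrease with the number of rounds $T$. We prove that FedDIP, with fixed batch sizes and no momentum, reaches Clarke stationarity of the sparsity-constrained problem at the rate of dense federated averaging. The leading term is $O(1/\sqrt{KT})$ for $K$ participating nodes. At fixed sparsity and regularization, the bound has no pruning term and depends on neither the dimension nor the sparsity level. The proof uses a smooth envelope of the loss on which deleting weights has only a second-order effect. We also show that the squared gradient on the whole mask has a worst-case floor of exact order $1/R^2$, where $R$ is the reconfiguration horizon. Explicit instances match both this floor and the leading rate.

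## I. Introduction

Federated Learning [2] trains one model on data held by many nodes. Large models are expensive for these nodes to store and exchange, so it is attractive to prune them during training. In FedDIP, introduced by Long, Anagnostopoulos, Puthiya Parambath and Bi [1], the nodes evaluate gradients on a pruned model and update all weights. The server averages the results and periodically selects a new mask by magnitude.

Let $x_t$ be the pruned global model, and let $e_t$ be the vector that the server deletes in round $t$. For an $L$-smooth, $\mu$-Lipschitz loss $f$ and learning rate $1/(tL)$, Theorem 1 of [1] states that

$$\frac1T\sum_{t}\|\nabla f(x_t)\|^2\le 2L\Delta+2L\mu\sum_t\mathbb E\|e_t\|+\frac{\pi^2}{3L^2}\chi .\tag{1}$$

Here $\Delta$ is the initial loss gap, and $\chi$ collects noise and heterogeneity constants. No term on the right decreases with $T$.

Part of this is unavoidable, because the full gradient can be large at every sparse model. Restricting the gradient to the mask does not remove the difficulty. Noise can replace small weights at every reconfiguration, and each replacement can cost as much as one gradient step gains. We therefore ask: *which part of the gradient does noisy dynamic pruning drive to zero, and how fast?*

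Section II reviews earlier work and lists our results. Sections III and IV describe the setting and the algorithm. Section V states the convergence theorems, Section VI gives lower bounds, and Section VII concludes.

## II. Related Work & Contribution

### A. Convergence of Pruning & Stochastic Hard Thresholding

The analyses of dynamic pruning with feedback [3], heterogeneous model reduction [4] and grow-and-prune training [5] all retain a term proportional to the pruning error. Guarantees for stochastic and federated iterative hard thresholding (IHT) are available under Polyak–Łojasiewicz-type conditions or restricted strong convexity [6], [7].

For general smooth losses, existing approaches suppress the noise.

- Xu, Jin and Yang [8] allow nonconvex regularizers and use batches of size $O(\varepsilon^{-2})$ or variance reduction.
- Atenas et al. [10] require sample sizes that tend to infinity.
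- Damadi and Shen [9] fix the batch size, but bound the sample gradients by a multiple of the mean gradient.
- Gao, Rodomanov and Stich [11] exhibit a noise floor for the plain stochastic proximal method and remove it with momentum.

These works target stronger stationarity conditions than our main theorem does. Section VI shows that FedDIP with a fixed horizon cannot meet such conditions in general.

The closest results that leave the noise intact are due to Davis, Drusvyatskiy and their coauthors. They use the Moreau envelope as a potential for weakly convex problems [12] and for proximally smooth constraint sets [13]. The set of sparse vectors is neither convex nor proximally smooth. For tame problems with bounded iterates, [14] proves that limit points are Clarke critical, without a rate.

### B. Contribution

- **Dense rate.** Theorem 1 bounds a Clarke stationarity residual for any mask rule. It covers local steps, partial participation, heterogeneous data, increasing sparsity and increasing smooth regularization. It does not assume a Lipschitz loss or bounded gradients.
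- **Last iterate.** With diminishing steps, the residual tends to zero almost surely. Neither tameness nor bounded iterates are needed.
- **Reconfiguration horizon.** Theorem 2 bounds the squared masked gradient by the dense rate plus $O(\nu^2/R^2)$, where $\nu^2$ is the variance per round.
- **Lower bounds.** Theorem 3 shows that the leading terms of both theorems cannot be improved.

To our knowledge, the rate in Theorem 1 is new even for single-machine stochastic IHT with batch size one.

The idea of using an envelope as a potential comes from [12]. The envelope in Lemma 1 is the new ingredient. The descent inequality for hard thresholding [16], the client drift estimate [15] and the window argument for almost sure convergence [19] are standard, and we prove the versions that we need.

**Table I. Notation**

| Notation | Definition |
|---|---|
| $N,\ K,\ \rho_n$ | number of nodes, nodes per round, weight of node $n$ |
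| $T,\ E,\ R$ | rounds, local steps, reconfiguration horizon |
| $\eta_t,\ \alpha_t=E\eta_t$ | local learning rate, effective step |
| $A_t,\ k_t$ | mask and its size |
| $x_t,\ u_t,\ e_t$ | pruned model, dense aggregate, deleted part |
| $h,\ \lambda_t$ | penalty and its coefficient |

## III. Preliminaries

### A. Federated Learning

Node $n\in[N]$ has a loss $f_n:\mathbb R^d\to\mathbb R$ and a weight $\rho_n\ge0$, with $\sum_n\rho_n=1$. The global loss is $f=\sum_n\rho_nf_n$. For a deterministic schedule $0\le\lambda_0\le\lambda_1\le\dots\le\lambda_{\max}$, the objectives in round $t$ are

$$F_{n,t}=f_n+\lambda_th,\qquad F_t=f+\lambda_th .$$

All norms are Euclidean.

### B. Model Pruning

A mask is a set $A\subseteq[d]$. We write $x_A$ for $x$ with the entries outside $A$ set to zero. Magnitude pruning of $u$ to size $k$ selects the indices of $k$ largest entries in absolute value, with ties broken arbitrarily.

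A feasible point is *Clarke stationary* for minimizing $F$ subject to $\|x\|_0\le k<d$ exactly when $\partial_iF(x)=0$ for every $i$ with $x_i\ne0$ [18]. In other words, the model is stationary for training its own nonzero weights.

## IV. The FedDIP Framework

We use the sampling and averaging model from the analysis in [1].

**Algorithm 1 (FedDIP [1]).** Start from $x_0$ supported in $A_0$. In each round $t=0,1,\dots$:

1. Draw $K$ nodes independently with probabilities $\rho_n$. Repeated nodes run independently.
2. Each drawn node $n$ sets $w^0=x_t$ and computes
$$w^{j+1}=w^j-\eta_t\,\widetilde\nabla F_{n,t}\big(w^j_{A_t}\big),\qquad j=0,\dots,E-1,$$
where $\widetilde\nabla$ denotes a stochastic gradient.
3. The server averages the $K$ vectors $w^E$ to obtain $u_t$.
4. The server selects $A_{t+1}$ and sets $x_{t+1}=(u_t)_{A_{t+1}}$ and $e_t=u_t-x_{t+1}$.

The *magnitude rule* of FedDIP keeps $A_{t+1}=A_t$ unless $R$ divides $t+1$. In those rounds it prunes $u_t$ by magnitude to a prescribed size $k_{t+1}$, with $1\le k_{t+1}\le k_t$.

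**Remark 1 (Other mask rules).** Theorem 1 allows $A_{t+1}$ to depend arbitrarily on the history, including $u_t$. The magnitude rule with $N=K=E=R=1$ is stochastic IHT.

**Remark 2 (The penalty).** The penalty in [1] is the sum of the norms of the $Z$ layers. It is not smooth where a layer vanishes, so it falls outside the smoothness hypothesis of both (1) and our theorems. We cover its smoothed form

$$h(x)=\sum_{\ell=1}^Z\vartheta(\|x^{(\ell)}\|),\qquad \vartheta(s)=\int_0^s\min\{1,v/\tau\}\,dv,\quad\tau>0.\tag{2}$$

This adds at most $\lambda_{\max}/\tau$ to the smoothness constant. Both penalties generate the same run as long as every layer has norm at least $\tau$ wherever a gradient is evaluated.

## V. Theoretical & Convergence Analysis

**Note for proofs:** all lemmas and proofs are in the Appendix.

**Definition 1 (Net pruning loss).** The net pruning loss in round $t$ is
$$p_t=\Big(\|(u_t)_{A_t}\|^2-\|(u_t)_{A_{t+1}}\|^2\Big)_+ .$$

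Always $p_t\le\|e_t\|^2$. Moreover, $p_t=0$ whenever the new mask maximizes $\|(u_t)_A\|$ over a family that contains the old mask. This includes global, layerwise and structured magnitude pruning at a fixed budget, however many weights are replaced.

**Definition 2 (Stationarity residual).** For $\Lambda>0$, let
$$S_\Lambda(x;F)=\sum_{i=1}^d\min\big\{|\partial_iF(x)|^2,\ \Lambda\,|x_i\,\partial_iF(x)|\big\}.$$
We abbreviate $S_\Lambda(x_t;F_t)$ to $S_\Lambda(x_t)$.

The residual caps each squared partial derivative at a multiple of the SNIP saliency $|x_i\partial_iF(x)|$ [17]. It vanishes exactly at the Clarke stationary points.

Small values also have a direct meaning. Suppose that $F$ is $L$-smooth, $\Lambda\ge4L$ and $S_\Lambda(x;F)\le\varepsilon^2$. The weights with $\Lambda|x_i|<|\partial_iF(x)|$ have total norm at most $\varepsilon/\Lambda$, and the gradient on the other weights has norm at most $\varepsilon$. Deleting the former gives a model whose gradient on its entire support has norm at most $5\varepsilon/4$.

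**Assumption 1 (Smoothness).** For all $n$ and all $\lambda\in[0,\lambda_{\max}]$, the gradient of $f_n+\lambda h$ is $L$-Lipschitz. Also $f\ge f^*>-\infty$.

**Assumption 2 (Penalty).** The function $h$ is nonnegative and $C^1$, and $h(y)\le h(x)$ whenever $|y_i|\le|x_i|$ for all $i$.

**Assumption 3 (Variance).** Conditionally on the past, each stochastic gradient at node $n$ is unbiased with variance at most $\sigma_n^2$. We put $\sigma^2=\sum_n\rho_n\sigma_n^2$.

**Assumption 4 (Heterogeneity).** For all $x$, $\ \sum_n\rho_n\|\nabla f_n(x)-\nabla f(x)\|^2\le\zeta^2$.

The analysis in [1] treats a fixed objective, which is the case $h=0$, and its proof uses Assumptions 1 and 3. If its heterogeneity ratio is at most $\gamma$ and $f$ is $\mu$-Lipschitz, then Assumption 4 holds with $\zeta^2=(\gamma-1)\mu^2$.

Let $\Delta>0$ be an upper bound on $F_0(x_0)-f^*$, and define

$$\nu^2=\frac{\zeta^2}{K}+\frac{\sigma^2}{KE},\qquad H_T=\sum_{t<T}(\lambda_{t+1}-\lambda_t)\,\mathbb Eh(x_{t+1}),$$

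$$B_T(\Lambda)=\Delta+H_T+\Lambda\sum_{t<T}\big(\alpha_t^2\nu^2+\mathbb Ep_t\big)+L^2K\nu^2\sum_{t<T}\alpha_t^3 .$$

Below, $C$ denotes a universal constant.

**Theorem 1 (FedDIP convergence).** *Let Assumptions 1–4 hold, and let the steps $\alpha_t>0$ be deterministic and nonincreasing, with $\alpha_0\le1/(32L)$. For every mask rule, every $T$ and every $\Lambda\in[4L,1/\alpha_0]$,*

$$\sum_{t<T}\alpha_t\,\mathbb ES_\Lambda(x_t)\le C\,B_T(\Lambda).\tag{3}$$

*The full gradient satisfies*

$$\Big(\sum_{t<T}\alpha_t\mathbb E\|\nabla F_t(x_t)\|^2\Big)^{1/2}\le\Big(\sum_{t<T}\frac{\mathbb E\|e_t\|^2}{\alpha_t}\Big)^{1/2}+C\sqrt{B_T(4L)}.\tag{4}$$

Inequality (3) is the main result. It replaces the first-order charge $\mu\|e_t\|$ in (1) by the second-order charge $\Lambda p_t$. Under the magnitude rule, this charge is zero in every round that does not raise the sparsity. The parameter $\Lambda$ appears only in the analysis, so one run satisfies (3) for all admissible $\Lambda$.

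Inequality (4) is a by-product that concerns the same gradient as (1). Theorem 3(c) shows that its first term, including the coefficient one, is necessary.

**Corollary 1 (Dense rate).** *Under Assumptions 1–4, use the magnitude rule with any $R\ge1$, and let $h$ be zero or as in (2). Suppose that $\mathbb E\|u_t\|^2\le M^2$ in the rounds where $k_{t+1}\ne k_t$ or $\lambda_{t+1}\ne\lambda_t$. Put*
$$\widetilde\Delta=\Delta+(\lambda_T-\lambda_0)\sqrt Z\,M+LM^2\ln(k_0/k_T),$$
*and use the constant step*
$$\alpha=\min\Big\{\frac1{32L},\ \Big(\frac{\widetilde\Delta}{L\nu^2T}\Big)^{1/2},\ \Big(\frac{\widetilde\Delta}{L^2K\nu^2T}\Big)^{1/3}\Big\}.$$
*Then*
$$\frac1T\sum_{t<T}\mathbb ES_{4L}(x_t)\le C\left[\sqrt{\frac{L\widetilde\Delta\,(\zeta^2+\sigma^2/E)}{KT}}+\Big(\frac{L\widetilde\Delta\sqrt{\zeta^2+\sigma^2/E}}{T}\Big)^{2/3}+\frac{L\widetilde\Delta}{T}\right].\tag{5}$$
*If the sparsity and $\lambda_t$ are constant, then $\widetilde\Delta=\Delta$ and no bound $M$ is needed.*

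The right side of (5) has the standard form for dense federated averaging (cf. [15]), including the linear speedup in $K$. Raising the sparsity from $s_0$ to $s_p$ costs $LM^2\ln\frac{1-s_0}{1-s_p}$ in total, however many rounds the schedule takes. For stochastic IHT, $O(L\Delta\sigma^2\varepsilon^{-4}+L\Delta\varepsilon^{-2})$ single-sample steps give an average expected residual of at most $\varepsilon^2$.

**Corollary 2 (Last iterate).** *In the setting of Theorem 1, use the magnitude rule and let $\lambda_t$ be eventually constant. If $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, then $S_{4L}(x_t)\to0$ almost surely.*

This applies to $\eta_t=1/(L(t+32E))$, which is the learning rate of [1] with a shifted index.

The residual discounts very small weights. The next theorem controls the gradient on the whole mask, including those weights.

**Theorem 2 (Reconfiguration horizon).** *Let Assumptions 1–4 hold. Use the magnitude rule with constant sparsity, constant $\lambda_t$ and a constant step $\alpha\le1/(32L)$, and write $F=F_t$. If $R$ divides $T$, then*

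$$\frac1T\sum_{t<T}\mathbb E\big\|(\nabla F(x_t))_{A_t}\big\|^2\le C\Big(\frac{\Delta}{\alpha T}+L\alpha\nu^2+L^2\alpha^2K\nu^2+\frac{\nu^2}{R^2}\Big).\tag{6}$$

The horizon is chosen empirically in [1]. By (6), any $R\ge(L\alpha)^{-1/2}$ gives the dense rate on the whole mask. With the step of Corollary 1, this threshold grows as $T^{1/4}$.

## VI. Worst-Case Evaluation

We test the bounds on instances whose behavior can be determined exactly. All of them satisfy Assumptions 1–4 with $h=0$ and $\sigma=0$. They use $K=1$, any $E$, and the magnitude rule with $k_t=1$.

**Theorem 3 (Lower bounds).** *Let the steps be as in Theorem 1, and let $\Lambda\in[4L,1/\alpha_0]$.*

*(a) For every $R\ge1$ and $\nu>0$, there is an instance with convex Lipschitz losses and $\Delta\le\nu^2/L$ on which, in every round and for every sampling outcome,*
$$\|(\nabla f(x_t))_{A_t}\|^2\ge\frac{\nu^2}{36R^2}.$$
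*For $R=1$, this instance also has $S_\Lambda(x_t)\ge\Lambda\alpha_t\nu^2/36$.*

*(b) For every $\Delta$, $T$ and constant step $\alpha$, there is an instance with $\nu=0$ on which, for all $t<T$,*
$$S_\Lambda(x_t)\ge\min\{\Delta/(2\alpha T),\,L\Delta\}.$$

*(c) There is an instance with $\nu=0$ on which $\|\nabla f(x_t)\|=\|e_t\|/\alpha_t=L$ for all $t$, and $\|\nabla f\|\ge L$ at every 1-sparse point.*

Part (a) shows that the floor in (6) has the right order, even with vanishing steps. It also shows that the linear dependence on $\Lambda$ in (3) is necessary throughout the stated range.

Now let $R=1$ and $\nu^2\le L\Delta$. For every admissible constant step, one of the instances in (a) and (b) satisfies
$$\frac1T\sum_{t<T}S_{4L}(x_t)\ge\max\Big\{\frac{L\alpha\nu^2}{9},\ \min\Big\{\frac{\Delta}{2\alpha T},L\Delta\Big\}\Big\}\ge\sqrt{\frac{L\Delta\nu^2}{18T}} .$$
This matches the leading term of (5). We make no optimality claim for the lower-order drift term or for the schedule costs in $\widetilde\Delta$.

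## VII. Conclusions

At fixed sparsity, three measures of stationarity behave differently under FedDIP. The full gradient has an unavoidable pruning floor. The squared masked gradient has a worst-case floor of order $\nu^2/R^2$. The Clarke residual has no floor and decreases at the dense rate.

These are first-order guarantees, and they do not say that the selected mask is the best one. A rate for the unsmoothed layer penalty, on runs where whole layers approach zero, remains open.

## Appendix: Proofs for FedDIP

We normalize $f^*=0$. Every $F=f+\lambda h$ is then nonnegative and $L$-smooth, so $\|\nabla F\|^2\le2LF$. The symbol $\lesssim$ hides universal constants, and $\mathbb E_t$ conditions on the history up to $(x_t,A_t)$. Gradients grow at most linearly, so all iterates have finite second moments by induction.

Put
$$c_t=\nabla F_t(x_t),\qquad g_t=\frac{x_t-u_t}{\alpha_t},\qquad z_t=x_{t+1}-x_t .$$
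Within one round we drop the index $t$ and mark index $t+1$ by a prime. By definition,
$$\alpha g=-z-e.\tag{7}$$

**Lemma 1 (Pruning envelope).** *Let $\Lambda\ge4L$. For each $F=f+\lambda h$ with $\lambda\in[0,\lambda_{\max}]$, there is a differentiable function $V_\lambda$ with the following properties, where $r=\nabla V_\lambda(x)$ and $c=\nabla F(x)$.*

1. *$\nabla V_\lambda$ is $\frac43\Lambda$-Lipschitz, and $|r_i|\le\Lambda|x_i|$ for all $i$.*
2. *$\|r\|^2\le\frac43\langle r,c\rangle$ and $S_\Lambda(x;F)\le3\langle r,c\rangle$.*
3. *$F/3\le V_\lambda\le3F$.*
4. *$V_{\lambda'}(x)\le V_\lambda(x)+(\lambda'-\lambda)h(x)$ for $\lambda\le\lambda'\le\lambda_{\max}$.*

*Proof.* For scalars $x$ and $a$, define
$$\operatorname{soft}(x,a)=\operatorname{sgn}(x)\big(|x|-|a|/\Lambda\big)_+,\qquad \operatorname{clip}(x,a)=\operatorname{sgn}(a)\min\{|a|,\Lambda|x|\},$$
$$\phi(x,a)=\begin{cases}\operatorname{sgn}(ax)\,\Lambda x^2/2,&\Lambda|x|\le|a|,\\ ax-\operatorname{sgn}(ax)\,a^2/(2\Lambda),&\Lambda|x|\ge|a|.\end{cases}$$
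Integration in each of the two cases gives
$$\phi(x,a)=\int_0^x\operatorname{clip}(s,a)\,ds=\int_0^a\operatorname{soft}(x,s)\,ds .$$
The map soft is 1-Lipschitz in $x$ and $1/\Lambda$-Lipschitz in $a$. The map clip is $\Lambda$-Lipschitz in $x$ and 1-Lipschitz in $a$. Hence $\phi$ is $C^1$, with $\partial_x\phi=\operatorname{clip}$ and $\partial_a\phi=\operatorname{soft}$. We apply soft and clip to vectors coordinatewise.

*Construction.* For fixed $(x,\lambda)$, the map $y\mapsto\operatorname{soft}(x,\nabla F(y))$ is a contraction with constant $L/\Lambda\le1/4$. So there is a unique pair $(y,a)$ with
$$y=\operatorname{soft}(x,a),\qquad a=\nabla F(y).\tag{8}$$
Define $V_\lambda(x)$ as the value, at this pair, of
$$\Phi(x,\lambda;y,a)=f(y)+\lambda h(y)-\langle a,y\rangle+\sum_i\phi(x_i,a_i).$$

If $(\tilde y,\tilde a)$ is the pair for $(\tilde x,\tilde\lambda)$, then (8) gives
$$\tfrac34\|\tilde y-y\|\le\|\tilde x-x\|+|\tilde\lambda-\lambda|\,\|\nabla h(y)\|/\Lambda.\tag{9}$$
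Thus $(y,a)$ changes by $O(\|\tilde x-x\|+|\tilde\lambda-\lambda|)$. The function $\Phi$ is $C^1$, and (8) says that its gradient in $(y,a)$ vanishes. A first-order expansion of $\Phi$ therefore shows that $V$ is differentiable, with
$$\nabla V_\lambda(x)=\operatorname{clip}(x,a),\qquad\partial_\lambda V_\lambda(x)=h(y).$$

*Properties 1 and 4.* The formula for the gradient gives $|r_i|\le\Lambda|x_i|$. For fixed $\lambda$, (9) gives $\|\tilde a-a\|\le\frac\Lambda3\|\tilde x-x\|$, so the gradient is $\frac43\Lambda$-Lipschitz. Since $|y_i|\le|x_i|$, we have $h(y)\le h(x)$. Property 4 follows from the mean value theorem.

*Property 2.* By (8), $|x_i-y_i|=|r_i|/\Lambda$, and so $\|c-a\|\le\|r\|/4$. Also $\langle r,a\rangle\ge\|r\|^2$. Hence
$$\langle r,c\rangle\ge\langle r,a\rangle-\tfrac14\|r\|^2\ge\tfrac34\langle r,a\rangle\ge\tfrac34\|r\|^2 .$$
The function $q_i(s)=\sqrt{\min\{s^2,\Lambda|x_is|\}}$ is 1-Lipschitz. We have $\sum_iq_i(a_i)^2=\langle r,a\rangle$ and $\sum_iq_i(c_i)^2=S_\Lambda(x;F)$. By the triangle inequality,
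$$\sqrt{S_\Lambda(x;F)}\le\sqrt{\langle r,a\rangle}+\|c-a\|\le\tfrac54\sqrt{\langle r,a\rangle}.$$
Thus $S_\Lambda(x;F)\le\frac{25}{12}\langle r,c\rangle$.

*Property 3.* In both cases of the definition of $\phi$,
$$\phi(x_i,a_i)-a_iy_i=\operatorname{sgn}(a_ix_i)\,\frac{r_i^2}{2\Lambda}.$$
Since $\|r\|^2\le\|a\|^2\le2LF(y)$, we obtain $|V_\lambda(x)-F(y)|\le F(y)/4$. Smoothness gives
$$|F(x)-F(y)|\le\frac{\|a\|^2}{\Lambda}+\frac{L\|a\|^2}{2\Lambda^2}\le\frac9{16}F(y).$$
Therefore $\frac{12}{25}F(x)\le V_\lambda(x)\le\frac{20}7F(x)$. ∎

**Lemma 2 (One mask update).** *For every outcome and every mask rule,*
$$\sum_i|x_ie_i|\le\tfrac12(\|z\|^2+p),\qquad \alpha\langle g,z\rangle\le\tfrac12(p-\|z\|^2),\qquad \alpha^2\|g_A\|^2\le2(\|z\|^2+p).$$

*Proof.* Let $O=A\setminus A'$ and $I=A'\setminus A$ be the outgoing and incoming indices. Then $z_O=-x_O$ and $z_I=u_I$. By Definition 1,
$$\|u_O\|^2\le\|z_I\|^2+p.\tag{10}$$

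The product $x_ie_i$ vanishes outside $O$, and $e_O=u_O$. Hence $\sum_i|x_ie_i|\le\frac12(\|z_O\|^2+\|u_O\|^2)$, and (10) gives the first claim.

Outside $A'$ we have $z=-x$, so (7) gives $\alpha\langle g,z\rangle=-\|z\|^2+\langle e,x\rangle$. The second claim now follows from the first.

Finally, $\alpha g_A=-z_A-u_O$. The third claim follows from (10), since $A$ and $I$ are disjoint. ∎

**Lemma 3 (Noise and drift).** *We can write $g=c+\xi+b$, where $\mathbb E_t\xi=0$, $\ \mathbb E_t\|\xi\|^2\le\nu^2$, and*
$$\mathbb E_t\|b\|^2\le17L^2\,\mathbb E_t(\|z\|^2+p)+5L^2\alpha^2K\nu^2 .$$

*Proof.* Let $b$ be the average of $\nabla F_{n,t}(w^j_A)-\nabla F_{n,t}(x)$ over the $KE$ local steps. Then $\xi$ is the sum of two terms: the average of the $K$ sampling errors $\nabla f_n(x)-\nabla f(x)$, and the average of the $KE$ gradient noises. These errors are centered and mutually orthogonal in $L^2$, which proves the claims about $\xi$.

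For a run of node $n$, let $D_n=\max_{j<E}\mathbb E_t\|w^j_A-x\|^2$. Split each local gradient into its mean at $x$, the change in that mean, and the noise. This gives
$$D_n\le3\alpha^2\|(\nabla F_{n,t}(x))_A\|^2+3\alpha^2L^2D_n+3\alpha^2\sigma_n^2/E .$$
Absorb the middle term and average over $n$. By Jensen's inequality and Assumption 4,
$$\mathbb E_t\|b\|^2\le L^2\sum_n\rho_nD_n\le4L^2\alpha^2\big(\|c_A\|^2+K\nu^2\big).$$
The mask $A$ is known at the start of the round, so Lemma 2 yields
$$\alpha^2\|c_A\|^2\le\alpha^2\mathbb E_t\|(g-b)_A\|^2\le4\,\mathbb E_t(\|z\|^2+p)+2\alpha^2\mathbb E_t\|b\|^2 .$$
Substitute this into the previous bound and use $8L^2\alpha^2\le1/128$. ∎

**Lemma 4 (Total displacement).** *For $\Lambda\in[4L,1/\alpha_0]$,*
$$\Lambda\sum_{t<T}\mathbb E\|z_t\|^2\le50B_T(\Lambda),\qquad\sum_{t<T}\alpha_t\mathbb E\|b_t\|^2\le12B_T(\Lambda).$$

*Proof.* Lemma 2 and Young's inequality give
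$$\alpha\langle c,z\rangle\le-\tfrac14\|z\|^2+\tfrac12p+\alpha^2\|\xi+b\|^2 .$$
By smoothness,
$$\tfrac14\|z\|^2\le\alpha\big[F_t(x)-F_t(x')\big]+\tfrac{L\alpha}2\|z\|^2+\tfrac12p+2\alpha^2\|\xi\|^2+2\alpha^2\|b\|^2.\tag{11}$$
Take expectations and apply Lemma 3. Since $L\alpha/2+34L^2\alpha^2\le1/20$,
$$\tfrac15\mathbb E\|z\|^2\le\alpha\,\mathbb E\big[F_t(x)-F_t(x')\big]+\mathbb Ep+2\alpha^2\nu^2+10L^2\alpha^4K\nu^2.\tag{12}$$

We have $F_t(x_{t+1})=F_{t+1}(x_{t+1})-(\lambda_{t+1}-\lambda_t)h(x_{t+1})$. The steps are nonincreasing and $F_t,h\ge0$, so summation by parts gives
$$\sum_{t<T}\alpha_t\mathbb E\big[F_t(x_t)-F_t(x_{t+1})\big]\le\alpha_0(\Delta+H_T).$$
Sum (12), multiply by $5\Lambda$, and use $\Lambda\alpha_0\le1$. This proves the first claim. The second follows from the first, Lemma 3 and $L^2\alpha_t\le\Lambda/128$. ∎

**Proof of Theorem 1.** Write $V_t=V_{\lambda_t}$ and $r_t=\nabla V_t(x_t)$. By Lemma 1 and (7),
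$$V_t(x')\le V_t(x)-\alpha\langle r,c+\xi+b\rangle-\langle r,e\rangle+\tfrac23\Lambda\|z\|^2 .$$
Because $|r_i|\le\Lambda|x_i|$, Lemma 2 bounds the pruning term at second order:
$$|\langle r,e\rangle|\le\tfrac\Lambda2(\|z\|^2+p).$$
For the drift term, Lemma 1 gives
$$|\langle r,b\rangle|\le\tfrac38\|r\|^2+\tfrac23\|b\|^2\le\tfrac12\langle r,c\rangle+\|b\|^2 .$$
Consequently,
$$V_t(x')\le V_t(x)-\tfrac\alpha2\langle r,c\rangle-\alpha\langle r,\xi\rangle+\alpha\|b\|^2+2\Lambda(\|z\|^2+p).\tag{13}$$

The term $\langle r,\xi\rangle$ has conditional mean zero. By properties 3 and 4 of Lemma 1,
$$\sum_{t<T}\mathbb E\big[V_t(x_t)-V_t(x_{t+1})\big]\le3\Delta+H_T .$$
Summing (13) and applying Lemma 4 gives
$$\sum_{t<T}\alpha_t\mathbb E\langle r_t,c_t\rangle\lesssim B_T(\Lambda).\tag{14}$$
Property 2 of Lemma 1 now proves (3).

For (4), let $X$ be its left side and $Y$ the first term on its right. Smoothness and (7) give
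$$F_t(x')\le F_t(x)-\alpha\langle c,c+\xi+b\rangle-\langle c,e\rangle+\tfrac L2\|z\|^2 .$$
Take expectations, sum, and apply the Cauchy–Schwarz inequality and Lemma 4. With $B=B_T(4L)$, this yields $X^2\le X(Y+\sqrt{12B})+CB$, which implies (4). ∎

**Proof of Corollary 1.** If the mask is unchanged, then $p=0$. At a reconfiguration, let $\Sigma_j$ be the sum of the $j$ largest squared entries of $u$. Then
$$\|u_A\|^2\le\Sigma_k,\qquad \|u_{A'}\|^2=\Sigma_{k'}\ge(k'/k)\Sigma_k .$$
Hence $p\le(1-k'/k)\|u\|^2\le\ln(k/k')\|u\|^2$, and so $\sum_{t<T}\mathbb Ep_t\le M^2\ln(k_0/k_T)$.

Also $h(x_{t+1})\le\sqrt Z\|u_t\|$, so $H_T\le(\lambda_T-\lambda_0)\sqrt ZM$. Dividing (3) by $\alpha T$ bounds the average residual by
$$C\big(\widetilde\Delta/(\alpha T)+L\alpha\nu^2+L^2\alpha^2K\nu^2\big).$$
The stated choice of $\alpha$ gives (5). ∎

**Proof of Corollary 2.** Take $\Lambda=4L$ and write $S=S_\Lambda$. Both schedules are eventually constant, so $p_t=0$ for large $t$ and $\sup_TB_T(\Lambda)<\infty$. By (3) and Lemma 4, the series
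$$\sum_t\alpha_tS(x_t),\qquad\sum_t\|z_t\|^2,\qquad\sum_t\alpha_t\|b_t\|^2$$
are finite almost surely.

The martingale $\sum_t\alpha_t\xi_t$ is bounded in $L^2$. By (14) and Lemma 1, so is $\sum_t\alpha_t\langle r_t,\xi_t\rangle$. Both therefore converge almost surely. Fix an outcome with all these properties. By (13), $V_t(x_t)$ is bounded, so Lemma 1 gives $\bar G:=\sup_t\|c_t\|<\infty$.

Fix $\theta\in(0,1]$. Consider large $t$, and $s\ge t$ with $\sum_{l=t}^{s-1}\alpha_l\le\theta$. The convergent series provide numbers $\epsilon_t\to0$ such that $\|z_l\|\le\epsilon_t$ for $l\ge t$, and
$$\Big\|\sum_{l=j}^{j'-1}\alpha_lg_l\Big\|\le\bar G\theta+\epsilon_t\qquad(t\le j\le j'\le s).$$
Here the contribution of the $b_l$ is bounded by the Cauchy–Schwarz inequality.

A coordinate that belongs to all of $A_{t+1},\dots,A_s$ moves by at most $\bar G\theta+\epsilon_t$. For any other coordinate $i$, let $j$ and $j'$ be the first and last indices in $(t,s]$ at which it is outside the mask. Then $x_{j,i}=x_{j',i}=0$ and $|x_{j-1,i}|\le\epsilon_t$. It follows that $|x_{t,i}|\le\bar G\theta+2\epsilon_t$ and $|x_{s,i}|\le\bar G\theta+\epsilon_t$. Combining the two cases,
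$$\|x_s-x_t\|\le\sqrt d\,(2\bar G\theta+3\epsilon_t).$$

The identity $S(x_t)=\langle c_t,\operatorname{clip}(x_t,c_t)\rangle$ gives $|S(x_s)-S(x_t)|\le2\bar G\Lambda\|x_s-x_t\|$. For large $t$, the longest admissible window has total step at least $\theta/2$. Averaging over that window gives
$$S(x_t)\le\frac2\theta\sum_{l\ge t}\alpha_lS(x_l)+2\bar G\Lambda\sqrt d\,(2\bar G\theta+3\epsilon_t).$$
Let $t\to\infty$, and then $\theta\to0$. ∎

**Proof of Theorem 2.** Here $p_t=0$ and $H_T=0$. Put
$$B=B_T(4L),\qquad G_t=\|(c_t)_{A_t}\|,\qquad X=\alpha\sum_{t<T}\mathbb EG_t^2 .$$
We may take $A_T=A_{T-1}$, since this does not change $X$. The mask can then change only in the rounds of $J=\{R-1,2R-1,\dots,T-R-1\}$.

*Step 1: displacement at reconfigurations.* With $I$ and $O$ as in Lemma 2, we have $z=-\alpha g_A+u_I-u_O$. Smoothness and Young's inequality give
$$\tfrac\alpha2\mathbb EG_t^2\le\mathbb E\Big[F(x_t)-F(x_{t+1})+\tfrac\alpha2\|b_t\|^2+\tfrac L2\|z_t\|^2+\langle c_t,u_I-u_O\rangle\Big].\tag{15}$$
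The last term is zero for $t\notin J$. Sum (15) over $t\notin J$, and add the expectation of (11), divided by $\alpha$, over $t\in J$. The loss values telescope, and Lemma 4 gives
$$\frac1\alpha\sum_{t\in J}\mathbb E\|z_t\|^2\lesssim B+\frac{\alpha\nu^2T}{R}.\tag{16}$$

*Step 2: gradients at reconfigurations.* Let $W=\min\{R,\lfloor1/(L\alpha)\rfloor\}$. Let $U$ consist of $W$ consecutive indices in one block $\{jR,\dots,(j+1)R-1\}$. The mask is constant on $U$. By the Cauchy–Schwarz inequality and orthogonality of the noise, for $s,t\in U$,
$$\mathbb E\|x_t-x_s\|^2\le3\alpha^2W\sum_{l\in U}\mathbb E\big(G_l^2+\|b_l\|^2\big)+3\alpha^2W\nu^2 .$$
Average $G_t^2\le2G_s^2+2L^2\|x_t-x_s\|^2$ over $s\in U$, and use $L\alpha W\le1$. This gives
$$\mathbb EG_t^2\le\frac8W\sum_{l\in U}\mathbb E\big(G_l^2+\|b_l\|^2\big)+6L^2\alpha^2W\nu^2 .$$
Apply this to the first $W$ and the last $W$ indices of each block. Since $L^2\alpha^3W^2\nu^2T/R\le L\alpha^2\nu^2T\le B$, Lemma 4 yields
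$$\sum_{t\in J}\mathbb E\big(G_t^2+G_{t+1}^2\big)\lesssim\frac{X+B}{\alpha W}.\tag{17}$$

*Step 3: conclusion.* By (10), $\|u_O\|\le\|u_I\|\le\|z_t\|$. Since $O\subseteq A_t$ and $I\subseteq A_{t+1}$,
$$\langle c_t,u_I-u_O\rangle\le\big(G_t+G_{t+1}+L\|z_t\|\big)\|z_t\| .$$
Sum (15) over all $t<T$, and apply Lemma 4, the Cauchy–Schwarz inequality, (16) and (17). We obtain
$$X+B\lesssim B+\sqrt{(X+B)\,\frac{B+\alpha\nu^2T/R}{W}} .$$
Hence $X\lesssim B+\alpha\nu^2T/(RW)$. Finally, $1/W\le1/R+2L\alpha$, so $X\lesssim B+\alpha\nu^2T/R^2$. Dividing by $\alpha T$ proves (6). ∎

**Proof of Theorem 3.** For $a>0$, let $\psi_a$ be the function with infimum zero and derivative
$$\psi_a'(s)=\min\{a,(a+Ls)_+\}.$$
It is convex, Lipschitz and $L$-smooth. For $s\ge0$ it equals $as+a^2/(2L)$.

*(a)* Let $N=d=4R+2$, $\rho_n=1/d$ and $a=\nu/d$. Define
$$f_n(x)=\sum_i\psi_a(x_i)+a\sum_ix_i-\nu x_n .$$
Then $f(x)=\sum_i\psi_a(x_i)$, and Assumption 4 holds with $\zeta=\nu$. On the nonnegative orthant, $\nabla f_n$ equals $-4Ra$ in coordinate $n$ and $2a$ in every other coordinate. Start with one nonzero weight, equal to $4Ra\alpha_0$. The initial gap is $da^2/(2L)+4Ra^2\alpha_0\le\nu^2/L$.

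We show by induction that the active weight is at least $4Ra\alpha_s$ at the start $s$ of each block. Assume this for one block. While the weight is positive, each local step lowers it by at most $2a\eta_s$. It therefore stays at least $2Ra\alpha_s$ throughout the block, and all gradients are evaluated in the orthant.

Let node $n$ be drawn in the last round $t$ of the block. Coordinate $n$ of $u_t$ is at least $4Ra\alpha_t$, while every negative coordinate equals $-2a\alpha_t$. So the entry of largest magnitude is positive and at least $4Ra\alpha_{t+1}$. This completes the induction.

Thus, in every round, the active weight is at least $2Ra\alpha_t$ and its partial derivative is $a\ge\nu/(6R)$. This proves the first bound. For $R=1$ we have $a=\nu/6$, and
$$S_\Lambda(x_t)\ge\min\{a^2,\,2\Lambda\alpha_ta^2\}\ge\Lambda\alpha_t\nu^2/36 .$$

*(b)* Take $N=d=1$ and
$$a^2=\frac{\Delta}{\alpha T+1/(2L)},\qquad f(x)=\psi_a(x-a/L),\qquad x_0=a/L+a\alpha T .$$
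The initial gap is $\Delta$. All iterates in the first $T$ rounds are at least $a/L$. Hence $S_\Lambda(x_t)=a^2\ge\min\{\Delta/(2\alpha T),L\Delta\}$.

*(c)* Take $N=1$, $f(x)=\frac L2\|x-(1,1)\|^2$ and $x_0=(1,0)$. By induction, $x_t=(1,0)$, $u_t=(1,\alpha_tL)$ and $e_t=(0,\alpha_tL)$ for all $t$. Every 1-sparse point has a zero coordinate, where the partial derivative equals $-L$. ∎
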